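# How Much Refreshing Does Asynchronous Client Collaboration Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In asynchronous collaboration-based personalized federated learning (Co-PFL), a *rule* turns client models into a collaboration graph, and a *schedule* decides which stale models to refresh. The PACE framework of Liu et al. pairs a quadratic-program rule with a staleness-triggered schedule. We determine how far such a design can be improved. In our model, $n$ client models drift at bounded speed, refreshes are instantaneous, and a rule must ignore distant peers and must collaborate when a close peer exists. The error is the expected $\ell_1$ distance to the weights that the same rule, with the same coins, gives without staleness. For a small constant error, PACE's rule with a fixed schedule needs a refresh rate of $\Omega(n^2)$. The best rule for fixed schedules needs $\Theta(n\log n)$. So does the best adaptive randomized schedule for symmetric distance-based rules, in dimension at least $2n$. Yet a rule and a schedule that share random committees need only $\Theta(n)$, which is optimal. We also find the optimal error of the aggregated model in dimension $d$. For small drift it grows as $\sqrt{\min\{d,\log n\}}$ under fixed schedules, and committees remove this factor too.**

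***Index Terms*—Personalized Federated Learning, Staleness, Collaboration Graph, Lower Bounds**

## I. Introduction

Co-PFL [2]–[4] gives each client a weighted average of similar clients' models. The weights are computed from the models themselves, so a stale model corrupts both the terms of the average and their coefficients. Liu et al. [1] identify this coupling and propose PACE. Their Claim 1 bounds the error of one row of the graph by a sum of $n$ terms proportional to staleness. Their multicast mechanism then spends communication to keep staleness small.

This leaves open how much communication an accurate graph requires. One could replace PACE's rule with a more stable one, or its trigger with a smarter schedule. We show that each change alone meets a barrier of exactly $\log n$, and that a joint change passes it.

Suppose that models move at speed at most $v$ and that the server makes $b$ refreshes per unit time. Then $\varepsilon=nv/b$ is the drift over one sweep of the clients. A rule must collaborate when there is a peer within distance $r$, and must ignore peers at distance $r+\Delta$ or more, where $\Delta\le r$. Our contributions are the following.

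- **Changing the rule.** Under fixed schedules and for $\varepsilon\le\Delta/\log n$, the optimal graph error is $\Theta(\varepsilon\log n/\Delta)$. The optimal error of the aggregated model is $\Theta(r\varepsilon\sqrt{\min\{d,\log n\}}/\Delta)$. One rule attains both (Theorem 1).
- **Changing the schedule.** For symmetric distance-based rules, the graph error is $\Omega(\varepsilon\log n/\Delta)$ under *every* schedule, including adaptive randomized ones. This holds for large $n$, $d\ge2n$ and $\Delta/\sqrt n\le\varepsilon\le\Delta/\log n$ (Theorem 2).
- **Changing both.** Our protocol CORE (COmmittee REfresh) has graph error $O(\varepsilon/\Delta)$ and model error $O(r\varepsilon/\Delta)$, with no further dependence on $n$ or $d$. For $\varepsilon\le\Delta$, both are optimal among schedules that do not inspect the models. Its rate for a small constant graph error is optimal among all protocols (Theorem 3).

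These results concern fidelity to the computation without staleness, which is the subject of Claim 1 in [1]. They make no claim about test accuracy.

## II. Related Work

**Asynchronous Federated Learning.** FedAsync [5] discounts stale updates, and PACE [1] combines such discounts with collaboration weights. Recent lower bounds address the time complexity of heterogeneous asynchronous optimization [6] and the choice of sample windows under drift [7]. We study the cost of maintaining weights that are inferred from the models.

**Stable Selection Rules.** The closest prior result is by Epasto et al. [8]. They prove that the best $\ell_\infty$-to-$\ell_1$ Lipschitz constant of a $\delta$-approximate soft-max on $n$ scores is $\Theta(\log n/\delta)$. The graph half of our Theorem 1 is the counterpart of their result in our setting. Our additions are the bound for aggregated models, the barrier against adaptive observation, and the removal of the logarithm. Work on attention [9], [10] bounds the sensitivity of particular averaging rules, whereas we optimize over rules.

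Our rule for fixed schedules is a smoothed Steiner point. The order $\sqrt d$ is classical for Lipschitz selection from convex bodies [11], and telescoping support functions of nested sets comes from convex body chasing [12]. We also borrow the random-radius argument of [13] and the estimation of neighborhood sizes by random sampling [14].

**Tracking Moving Data.** Our observation model follows Kahan [15]. It has been used to track congestion [16] and centers [17] of moving points. Kim et al. [18] schedule feature refreshes for a given predictor. In these works the tracked quantity is fixed. Here it is designed together with the schedule.

## III. Preliminary and Problem

### A. Collaboration Rules

Clients hold models $\theta=(\theta_1,\dots,\theta_n)$ in $\mathbb R^d$, with $n\ge16$. Let $\rho_{ij}=\|\theta_i-\theta_j\|$ be the Euclidean distance. Let $N_i(s)=|\{j:\rho_{ij}\le s\}|$, which counts $i$ itself. The *peers* of $i$ are the other clients. Fix radii $r<R\le2r$, and set

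$$\Delta=R-r,\qquad D=\min\{d,\log n\}.$$

Here $\log$ has base two. All implied constants are absolute.

A *rule* gives client $i$ a probability vector $W_i(\theta)$ and the aggregated model $Y_i(\theta)=\sum_jW_{ij}(\theta)\theta_j$. It may depend on the time and on the server's coins $\omega$. For every $\omega$ we require two properties.

- **Selectivity:** $W_{ij}=0$ if $\rho_{ij}\ge R$.
- **Collaboration:** $W_{ii}\le3/4$ if $N_i(r)\ge2$.

These exclude global averaging and purely local training, whose graphs are trivially stable. Our constructions satisfy a stronger form of collaboration, **full pooling**: $W_{ij}\le1/N_i(r)$ for all $j$. Their effective sample size $1/\|W_i\|_2^2$ is thus at least the number of close clients.

A rule is *symmetric* if, for all $j\ne i$, $W_{ij}=f(\rho_{ij},\mathcal M_i)$, where $\mathcal M_i$ is the multiset of distances from $i$ to its peers. The function $f$ may depend on time and on $\omega$. PACE's rule is symmetric when data sizes are equal and dissimilarity is Euclidean distance (Sec. V).

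### B. Refresh Protocols

Each model follows a $v$-Lipschitz path $\theta_j(t)$. This motion may be random and may react to the server's past actions, but it cannot foresee the server's coins. A *refresh* of client $j$ at time $t$ reveals $\theta_j(t)$ to the server.

A *protocol* consists of a rule, a refresh schedule, and an estimator. It has *rate* at most $b$ if, under every motion, the expected number of refreshes in $[0,T]$ is at most $(b+o(1))T$. We put $\varepsilon=nv/b$.

A general schedule may use the coins and all past observations. It is *blind* if it uses only the coins, and *fixed* if it uses neither. A trigger based on staleness counters, such as Eq. (16) of [1], is fixed once the arrival times are given.

As in PACE, row $i$ is computed when client $i$ presents its model. The estimator outputs $\tilde W_i$ and $\tilde Y_i$ as arbitrary functions of $\omega$, the refresh history and $\theta_i(t)$. The *graph error* and the *model error* are

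$$\mathcal E_W=\sup\mathbb E\|\tilde W_i-W_i(\theta(t))\|_1,\qquad \mathcal E_Y=\sup\mathbb E\|\tilde Y_i-Y_i(\theta(t))\|,$$

with suprema over motions, clients $i$ and times $t$. We use $\ell_1$ because it measures misplaced weight. Rows with disjoint supports can be close in $\ell_2$.

This model abstracts PACE. The speed limit plays the role of the drift bound in Eq. (13) of [1], and a refresh stands for any exchange that closes a client's version gap. We do not model latency or the jump caused by overwriting a local model. The estimator is unrestricted, so the lower bounds cover every buffer update and every staleness decay.

### C. Basic Tools

Two lemmas describe what a server cannot know.

**Lemma 1.** *(Blind schedules) A blind schedule has a window $(t-n/(4b),t]$ with at most $n/2$ expected refreshes. Let $\mathcal A$ be the event that no client of a given set $S$ is refreshed in this window. If $\theta,\theta'$ agree outside $S\setminus\{i\}$ and differ by at most $\eta$ per client, then the rule at time $t$ satisfies*

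$$\mathbb E\big[\mathbf 1_{\mathcal A}\|W_i(\theta)-W_i(\theta')\|_1\big]\le2\lceil4\eta/\varepsilon\rceil\,\mathcal E_W .$$

*The same holds for $Y_i$ and $\mathcal E_Y$. For a fixed schedule, $\mathcal A$ is certain for some $S$ with $|S|\ge n/2$.*

*Proof.* The window exists by averaging. Suppose first that $\eta\le\varepsilon/4$. One motion stays at $\theta$. Another stays at $\theta$ until the window opens, then moves linearly to $\theta'$. On $\mathcal A$ they produce the same estimate, and the triangle inequality gives the bound. For larger $\eta$, split the segment into $\lceil4\eta/\varepsilon\rceil$ equal parts. □

**Lemma 2.** *(Arbitrary schedules) Form $g\ge n/12$ disjoint groups of clients. Give each group two layouts, in which each member's two positions are at most $\varepsilon/48$ apart. Keep all other clients still. For every protocol there are a motion and a time $t$ with the following properties. Each group $x$ is in a layout $\xi_x\in\{0,1\}$ at time $t$. The coins and the refresh history determine a set $U$ of groups with $\mathbb E|U|\ge g/2$. Given this information, the bits $(\xi_x)_{x\in U}$ are independent and fair.*

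*Proof.* Divide time into windows of length $n/(48b)$. At the start of each window, draw new fair bits and move each group linearly to its chosen layout, arriving as the window ends. Some window has at most $n/24\le g/2$ expected refreshes. Let $t$ be its end, and let $U$ contain the groups not refreshed in it.

Even if the server knows all earlier bits, a refresh reveals only the new bit of one group. Adaptive queries to independent bits leave the unqueried bits independent and fair. □

The upper bounds use two elementary facts. First, suppose that probability vectors $p,p'$ both dominate $\sigma p^\circ$ coordinatewise, for a probability vector $p^\circ$ and $0<\sigma\le 1$. Then

$$\|p-p'\|_1\le2(1-\sigma)\le2\ln(1/\sigma).\tag{1}$$

Second, for nondecreasing $F$ and $\alpha\le\beta$,

$$\int_\alpha^\beta\big(F(u+\eta)-F(u-\eta)\big)\,du\le2\eta\big(F(\beta+\eta)-F(\alpha-\eta)\big).\tag{2}$$

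## IV. Method

### A. CORE Overview

**Workflow.** Set

$$\tau=2n/b,\qquad L=\lfloor\log_8n\rfloor,\qquad w=\Delta/3,\qquad c=r+2w.$$

CORE keeps random committees $H_0,\dots,H_L$. Higher levels are sparser and are redrawn more often (Algorithm 1).

To compute row $i$, add $i$ to every committee. Write $N=N_i$ and $n_\ell(s)=|\{j\in H_\ell:\rho_{ij}\le s\}|$. Level $\ell$ is *eligible* at $u\in[0,w]$ if

$$n_\ell(c+u)\ge8^\ell\,n_\ell(c-u)\quad\text{and}\quad n_\ell(c+u)\ge N(c-u-w).\tag{3}$$

The committee $H_0$ contains every client, so level $0$ is always eligible. Let $\ell(u)$ be the highest eligible level. The rule is

$$W_i=\frac1w\int_0^w\mathrm{Unif}\{j\in H_{\ell(u)}:\rho_{ij}\le c+u\}\,du.\tag{4}$$

It is selective because $c+u<R$ for $u<w$. It is fully pooling because the second test in (3) forces each set in (4) to have at least $N(r)$ members.

> **Algorithm 1: CORE workflow.**
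>
> **Refresh process.** For $\ell=0,\dots,L$, at each time $0,\ \tau2^{-\ell},\ 2\tau2^{-\ell},\dots$:
> 1. Redraw $H_\ell$, including each client independently with probability $4^{-\ell}$.
> 2. Refresh the members of $H_\ell$ and store their models.
>
> **Estimation process.** When client $i$ presents $\theta_i(t)$:
> 1. Evaluate (4) on $\theta_i(t)$ and the latest stored peer models to obtain $\tilde W_i$.
> 2. Return the $\tilde W_i$-weighted average $\tilde Y_i$ of these models.

**Principles.** An average over a ball is unstable when the ball's population grows quickly with its radius, because much of the weight then sits near the boundary. But quick growth also means that the ball holds many more clients than pooling requires. The rule can then restrict itself to a sparse committee, which is cheap to keep fresh. Level $\ell$ handles growth by a factor $2^{O(\ell)}$. This amplifies drift by $O(\ell+1)$, while its members have drifted only $O(2^{-\ell}\varepsilon)$. The resulting series converges.

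The next two subsections show that neither a fixed schedule nor a symmetric rule can achieve this.

### B. Limits of Redesigning the Rule

**Theorem 1.** *(Fixed schedules) Let $\varepsilon\le\Delta/\log n$.*

*(i) Every protocol with a fixed schedule has*

$$\mathcal E_W=\Omega(\varepsilon\log n/\Delta),\qquad \mathcal E_Y=\Omega(r\varepsilon\sqrt D/\Delta).$$

*(ii) One deterministic, fully pooling rule attains both orders when all clients are refreshed every $n/b$ time units.*

Part (ii) is proved in Appendix B.

*Proof of (i).* Take $S$ from Lemma 1 and an integer $1\le h\le\log(n/4)$. Put a client $i\in S$ at the origin, and label $2^h$ other clients of $S$ by $a\in\{\pm1\}^h$. Keep all remaining clients far away.

Fix unit vectors $e_a$. For $y\in\{\pm1\}^h$, let configuration $y$ put client $a$ at

$$\big(r+4\Delta\,\mathrm{Ham}(a,y)/h\big)\,e_a,$$

where $\mathrm{Ham}$ is Hamming distance. Let $y^k$ be $y$ with bit $k$ flipped. Passing from $y$ to $y^k$ moves each client by at most $\eta=4\Delta/h$. Since $h\varepsilon\le\Delta$, the factor in Lemma 1 satisfies

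$$2\lceil4\eta/\varepsilon\rceil\le64\Delta/(h\varepsilon).\tag{5}$$

Fix $\omega$, and let $f_a(y)$ be the weight that $i$ gives to $a$. Collaboration gives $\sum_af_a(y)\ge1/4$. Selectivity gives $\langle a,y\rangle>h/2$ whenever $f_a(y)>0$. For uniform $y$ and any function $F$,

$$\mathbb E_y|F(y)-F(y^k)|\ge2\,|\mathbb E_y\,y_kF(y)|.\tag{6}$$

*Graph error.* Take $h=\lfloor\log(n/4)\rfloor$ and any directions $e_a$. By (6),

$$\sum_k\mathbb E_y|f_a(y)-f_a(y^k)|\ge2\,\mathbb E_y\langle a,y\rangle f_a(y)\ge h\,\mathbb E_yf_a(y).$$

Summing over $a$ shows that the row changes by at least $1/4$ on average over $(y,k)$. This holds for every $\omega$, so some pair $(y,k)$ has expected change at least $1/4$. Lemma 1 and (5) give $\mathcal E_W\ge h\varepsilon/(256\Delta)$.

*Model error.* Take $h=\min\{d,\lfloor\log(n/4)\rfloor\}$ and $e_a=a/\sqrt h$. The aggregate $Y(y)$ then satisfies $\langle Y(y),y\rangle\ge r\sqrt h/8$. Applying (6) to its $k$th coordinate gives

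$$\sum_k\mathbb E_y\|Y(y)-Y(y^k)\|\ge2\,\mathbb E_y\langle Y(y),y\rangle\ge r\sqrt h/4.$$

Some pair $(y,k)$ therefore has expected change at least $r/(4\sqrt h)$. Hence $\mathcal E_Y\ge r\varepsilon\sqrt h/(256\Delta)$. □

### C. Limits of Redesigning the Schedule

The preceding instance fails against a randomized schedule, since a few random refreshes can reveal the perturbation. An adaptive server could also concentrate on the clients that matter to the attacked row. We therefore perturb all rows at once with independent bits, in a geometry where every bit matters equally.

**Theorem 2.** *(Symmetric rules) Let $n$ be sufficiently large, $d\ge2n$, and $\Delta/\sqrt n\le\varepsilon\le\Delta/\log n$. Every protocol with a symmetric rule has $\mathcal E_W=\Omega(\varepsilon\log n/\Delta)$, whatever its schedule. A symmetric, fully pooling rule attains this order.*

*Proof.* The upper bound is in Appendix B. For the lower bound, set

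$$q=\left\lceil\frac{432\Delta}{\varepsilon\log n}\right\rceil,\qquad h=\left\lfloor\log\frac n{6q}\right\rfloor,\qquad K=qh,\qquad \sigma=\frac{R^2-r^2}K.$$

For large $n$ we have $h\ge(\log n)/3$, and so $K\ge144\Delta/\varepsilon$. Also $q\le433\Delta/(\varepsilon\log n)$.

*Sites.* Let $V=\mathbb Z_2^h\times\mathbb Z_{2q-1}$, so that $n/12\le|V|\le n/3$. For $x=(a,s)\in V$, define

$$\mu(x)=q\cdot\mathrm{top}(a)+|s|.$$

Here $\mathrm{top}(a)$ is the largest index of a nonzero bit, with $\mathrm{top}(0)=0$, and $|s|\le q-1$ is the cyclic distance to zero.

There are Euclidean points $\psi_x$ with $\|\psi_x-\psi_y\|^2=\mu(x-y)$. Indeed, $\mathrm{top}(a-a')$ counts the indices $k$ for which the suffixes $(a_k,\dots,a_h)$ and $(a'_k,\dots,a'_h)$ differ. Each such indicator is half the squared distance between one-hot encodings. Likewise, $|s-s'|$ is half the squared distance between the indicator vectors of the arcs of length $q-1$ starting at $s$ and $s'$. Scaling and concatenating these vectors gives $\psi$, which spans at most $|V|$ dimensions.

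Let $m_k=|\{x:\mu(x)=k\}|$. Write $k=qp+s\le K$ with $0\le s<q$. Then $m_k\ge2^{p-1}$, while at most $2^p(2q-1)$ sites have $\mu\le k$. Thus

$$m_0+\dots+m_k\le4q\,m_k.\tag{7}$$

*Clients.* Each site carries one *anchor* and two *twins*. Give each client $j$ a private unit vector $e_j$, orthogonal to the other private vectors and to all $\psi_x$. A client at site $x$ with offset $\beta_j\in\{0,1\}$ has the model

$$\theta_j=\sqrt\sigma\,\psi_x+\sqrt{r^2/2+\sigma\beta_j}\;e_j.$$

Anchors have offset $0$. The twins at $x$ have offsets $\xi_x$ and $1-\xi_x$. Flipping $\xi_x$ moves each twin by at most $\sigma/r\le3\Delta/K\le\varepsilon/48$.

Put each leftover client $j$ at $\sqrt\sigma\,\bar\psi+Re_j$, where $\bar\psi$ is the centroid of the $\psi_x$. Since $\mu(x-y)$ is translation invariant, this point is equidistant from all anchors, at distance at least $R$. The construction uses at most $|V|+n\le2n$ dimensions.

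A peer $j$ at site $x$ is at distance $\sqrt{r^2+\sigma k}$ from the anchor at $y$, where $k=\mu(x-y)+\beta_j$. The multiset of distances from an anchor depends neither on the anchor nor on the bits. So for given $t$ and $\omega$, every anchor assigns the same weight $f_k$ to each peer with index $k$.

*The weights must drop.* Selectivity gives $f_k=0$ for $k\ge K$. Each anchor has a peer at distance $r$, so its peers carry weight at least $1/4$. At most $3(m_0+\dots+m_k)$ peers have index at most $k$. Summation by parts and (7) give

$$\frac14\le\sum_{k<K}3(m_0+\dots+m_k)\,|f_k-f_{k+1}|\le12q\sum_{k<K}m_k|f_k-f_{k+1}|.\tag{8}$$

*The server must guess.* Apply Lemma 2 with the sites as groups. Let $x\in U$ and $\mu(x-y)=k<K$. In the row of the anchor at $y$, each twin at $x$ has weight $f_k$ or $f_{k+1}$ with equal conditional probability. The two twins therefore contribute expected error at least $|f_k-f_{k+1}|$.

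For each $x$, exactly $m_k$ anchors $y$ have $\mu(x-y)=k$. Averaging over anchors and using (8),

$$\mathcal E_W\ge\mathbb E\Big[\frac{|U|}{|V|}\sum_{k<K}m_k|f_k-f_{k+1}|\Big]\ge\frac1{96q}=\Omega\Big(\frac{\varepsilon\log n}\Delta\Big).\qquad\square$$

### D. Analysis

**Error Analysis.** CORE passes both barriers. The proof is in Appendix A.

**Theorem 3.** *(Joint design)*

*(i) For every $d$ and $\varepsilon$, CORE has rate at most $b$ and satisfies*

$$\mathcal E_W=O(\varepsilon/\Delta),\qquad\mathcal E_Y=O(r\varepsilon/\Delta).$$

*(ii) For $\varepsilon\le\Delta$, both orders are optimal among protocols with blind schedules.*

*(iii) Every protocol has $\mathcal E_W\ge1/8$ if $\varepsilon\ge48\Delta$, and $\mathcal E_Y=\Omega(\min\{\varepsilon,r\})$ if $d\ge2$.*

In particular, for $R=2r$, $d\ge2$ and $\varepsilon\le r$, the model error of CORE is optimal among all protocols.

**Communication Cost.** Table I inverts the bounds. A protocol of rate at most $b$ also meets every larger budget, so each lower bound persists when $\varepsilon$ exceeds its stated range.

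TABLE I: Refresh rate, in units of $v/r$, for a sufficiently small constant graph error ($R=2r$, large $n$).

| Rule | Schedule | Rate | Source |
|---|---|---|---|
| PACE's, with Euclidean distance | any fixed | $\Omega(n^2)$ | Claim 1 |
| best possible | best fixed | $\Theta(n\log n)$ | Theorem 1 |
| best symmetric, $d\ge2n$ | best possible | $\Theta(n\log n)$ | Theorem 2 |
| best possible | best possible | $\Theta(n)$ | Theorem 3 |

## V. Example: The Rule of PACE

Take Eq. (2) of [1] with equal data sizes, dissimilarity $\rho_{ij}$, and $\gamma=2/R$, where $R=2r$. Its solution is

$$W_{ij}=(\nu-\rho_{ij}/R)_+,$$

where $\nu=W_{ii}\le1$ normalizes the row. This rule is symmetric and selective. A peer within distance $r$ forces $\nu+(\nu-1/2)\le1$, so collaboration also holds.

**Claim 1.** *(Linear amplification) With any fixed schedule, this rule has $\mathcal E_W=\Omega(\min\{1,n\varepsilon/r\})$ and $\mathcal E_Y=\Omega(\min\{r,n\varepsilon\})$, even for $d=1$.*

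*Proof.* From the set $S$ of Lemma 1, take a client $i$ and an even number $m\ge n/4$ of peers. Put $i$ at $0$, half of these peers at $r$, and half at $-r$. Keep all other clients far away. Each of the $m$ peers has weight $\alpha=1/(2m+2)$.

Shift these peers to the right by $\eta=\min\{\varepsilon/4,r/n\}$. Their weights become $\alpha\mp\eta/(2r)\ge0$, and $\nu$ is unchanged. The row changes by $m\eta/(2r)$ in $\ell_1$. The aggregate moves from $0$ to $-m^2\eta/(2m+2)$. Lemma 1 completes the proof. □

Thus, in $\ell_1$, a factor $n$ like the one in Claim 1 of [1] is intrinsic to this rule.

## VI. Conclusion

Under bounded drift, the refresh rate needed for a small constant graph error can be reduced from $\Omega(n^2)$ to $\Theta(n)$. Fixed schedules stop at $n\log n$, and so do symmetric rules in high dimension. CORE removes the logarithm by sharing random committees between the rule and the schedule.

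The separations are asymptotic. We have not optimized constants or run experiments. It remains open whether a model-dependent schedule with an asymmetric rule can achieve graph error $o(\varepsilon/\Delta)$ as $\varepsilon/\Delta\to0$.

## APPENDIX

### A. Proof of Theorem 3

Level $\ell$ makes $n2^{-\ell}/\tau$ expected refreshes per unit time. The total rate is therefore at most $2n/\tau=b$.

Fix a motion, a client $i$ and a time $t$. Put $\varepsilon_\ell=v\tau2^{-\ell}=2^{1-\ell}\varepsilon$. Tildes denote quantities computed from the stored models. Then

$$|\tilde\rho_{ij}-\rho_{ij}|\le\varepsilon_\ell\qquad\text{for all }j\in H_\ell.\tag{9}$$

For the graph bound we may assume $6\varepsilon_0\le w$, since otherwise the trivial bound $2$ suffices.

**Lemma 3.** *(Committees are representative) There are random variables $Z_\ell\ge1$ with $\Pr(Z_\ell>z)\le4^\ell/z$ such that, for all $s\ge0$,*

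$$N(s)\le Z_\ell\,n_\ell(s+4\varepsilon_\ell).$$

*In particular, $\mathbb E\ln Z_\ell\le1+\ell\ln4$.*

*Proof.* Condition on the models at the moment $H_\ell$ is drawn, and order the peers by their distance from $i$ at that moment. Extend their membership coins to an infinite independent sequence. The gaps $G_1,G_2,\dots$ between successes are independent geometric variables with mean $4^\ell$. Let

$$Z_\ell=\sup_k\,(G_1+\dots+G_k)/k.$$

Sample means form a reverse martingale, so Doob's maximal inequality gives the tail bound. Integrating it gives the bound on $\mathbb E\ln Z_\ell$.

Consider a ball around $i$ at the time of the draw that holds $k$ committee members, counting $i$. It holds fewer than $G_1+\dots+G_k$ peers, hence at most $Z_\ell k$ clients. Since then, each distance has changed by at most $2\varepsilon_\ell$, however the motion has reacted. Applying the ball estimate at radius $s+2\varepsilon_\ell$ proves the lemma. □

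Eligibility is monotone in $u$. Let $a_\ell$ be the infimum of the $u\in[0,w]$ at which level $\ell$ is eligible, with $a_\ell=w$ if there are none. Set $a_{L+1}=w$ and $Z_{L+1}=1$.

**Lemma 4.** *(Stable level changes) For $1\le\ell\le L$, we have $\mathbb E|a_\ell-\tilde a_\ell|\le2\varepsilon_\ell$.*

*Proof.* Suppose that the distances used by a test in (3) change by at most $\eta$. If the test held at $u$ before the change, it holds at $u+\eta$ afterwards. By (9), we therefore always have $|a_\ell-\tilde a_\ell|\le\varepsilon_0$.

Now suppose that $Z_\ell\le8^\ell$. Lemma 3 gives $N(c-u-w)\le8^\ell n_\ell(c-u)$. Together with (9), it also gives

$$\tilde N(c-u-w)\le8^\ell\,\tilde n_\ell(c-u-w+\varepsilon_0+5\varepsilon_\ell)\le8^\ell\,\tilde n_\ell(c-u).$$

So the first test in (3) implies the second, for both the true and the stored models. The first test involves only $H_\ell$, which yields $|a_\ell-\tilde a_\ell|\le\varepsilon_\ell$.

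The remaining event has probability at most $2^{-\ell}$, and $2^{-\ell}\varepsilon_0=\varepsilon_\ell$. □

Let $p_{\ell,u}$ be uniform on $\{j\in H_\ell:\rho_{ij}\le c+u\}$.

**Lemma 5.** *(Error within a level) For $0\le\ell\le L$,*

$$\int_0^{a_{\ell+1}}\|p_{\ell,u}-\tilde p_{\ell,u}\|_1\,du\le18\varepsilon_\ell+4\varepsilon_\ell\ln\big(8^{\ell+1}Z_\ell Z_{\ell+1}\big).$$

*Proof.* Write $a=a_{\ell+1}$. The part of the integral outside $I=[5\varepsilon_\ell,\,a-4\varepsilon_\ell]$ is at most $18\varepsilon_\ell$. Assume that $I$ is nonempty.

By (9), both supports lie between the true committee balls of radii $c+u-\varepsilon_\ell$ and $c+u+\varepsilon_\ell$. By (1), the integrand is at most

$$2\ln\frac{n_\ell(c+u+\varepsilon_\ell)}{n_\ell(c+u-\varepsilon_\ell)}.$$

By (2), its integral over $I$ is at most $4\varepsilon_\ell\ln Q$, where

$$Q=\frac{n_\ell(c+a-3\varepsilon_\ell)}{n_\ell(c+4\varepsilon_\ell)}.$$

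If $\ell=L$, then $Q\le n\le8^{L+1}$. Otherwise,

$$\begin{aligned}n_\ell(c+a-3\varepsilon_\ell)&\overset{(a)}\le Z_{\ell+1}\,n_{\ell+1}(c+a-\varepsilon_\ell)\\&\overset{(b)}\le Z_{\ell+1}8^{\ell+1}N(c)\overset{(c)}\le Z_{\ell+1}8^{\ell+1}Z_\ell\,n_\ell(c+4\varepsilon_\ell).\end{aligned}$$

Step (a) uses $n_\ell\le N$ and Lemma 3, with $4\varepsilon_{\ell+1}=2\varepsilon_\ell$. Step (b) holds because level $\ell+1$ fails one of the tests (3) at $a-\varepsilon_\ell$, and both thresholds are at most $8^{\ell+1}N(c)$. Step (c) is Lemma 3 again. □

**Upper bounds.** The set of $u$ with $\ell(u)\ne\tilde\ell(u)$ has measure at most $\sum_{\ell\ge1}|a_\ell-\tilde a_\ell|$. Where both levels equal $\ell$, we have $u\le a_{\ell+1}$. Lemmas 3–5 give

$$\mathbb E\|W_i-\tilde W_i\|_1\le\frac1w\sum_{\ell\ge0}O\big((\ell+1)\varepsilon_\ell\big)=O(\varepsilon/\Delta).$$

Every client with positive weight in either row lies within $R+\varepsilon_0$ of $\theta_i(t)$. Centering at $\theta_i(t)$ and using $\|W_i-\tilde W_i\|_1\le2$, we obtain for every $\varepsilon$

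$$\|Y_i-\tilde Y_i\|\le(R+\varepsilon_0)\|W_i-\tilde W_i\|_1+\varepsilon_0\le R\|W_i-\tilde W_i\|_1+3\varepsilon_0.$$

This proves (i).

**Blind schedules.** In the window of Lemma 1, some client $j$ is not refreshed with probability at least $1/2$. Put another client $i$ at the origin, and keep the rest far away. Move $j$ along a ray from distance $r$ to distance $R$. Its weight falls from at least $1/4$ to $0$, and $Y_i$ changes by at least $r/4$. Lemma 1 with $S=\{j\}$ and $\eta=\Delta$ proves (ii).

**All protocols.** Apply Lemma 2 to $\lfloor n/2\rfloor$ widely separated pairs, each with a stationary anchor and a moving partner.

If $\varepsilon\ge48\Delta$, let the partner's two positions lie on a ray from the anchor, at distances $r$ and $R$. The corresponding rows differ by at least $1/2$. Each anchor in $U$ thus has conditional error at least $1/4$, and averaging gives $\mathcal E_W\ge1/8$.

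If $d\ge2$, let the partner's positions relative to the anchor be $z$ and $z'$, both of norm $r$, with $\|z-z'\|=\eta=\min\{\varepsilon/48,r\}$. Whatever the other pairs do, the centered aggregates are $\alpha z$ and $\alpha'z'$ with $\alpha,\alpha'\ge1/4$. Moreover,

$$\|\alpha z-\alpha'z'\|^2=(\alpha-\alpha')^2r^2+\alpha\alpha'\eta^2\ge\eta^2/16.$$

The same averaging gives $\mathcal E_Y\ge\eta/16$. This proves (iii). □

### B. Proof of the Upper Bounds in Theorems 1 and 2

Refresh all clients every $n/b$ time units, and evaluate the rule below on the stored peer models. Fix $i$ and write $z_j=\theta_j-\theta_i$. The stored versions satisfy $\|z_j-\tilde z_j\|\le\varepsilon\le\Delta/4$. In this subsection, $w=\Delta/2$ and $c=r+w$.

**The rule.** For $u\in[0,w]$, let $P_u$ be the set of probability vectors supported on $\{j:\rho_{ij}\le c+u\}$ with all entries at most the *cap* $1/N_i(c-u)$. These sets are nonempty and increase with $u$.

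For such a set $P$ and scores $a\in\mathbb R^n$, let

$$\Phi(P,a)=\max_{p\in P}\Big(\langle p,a\rangle-\sum_jp_j\ln p_j\Big),$$

and let $p(P,a)$ be the unique maximizer. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Set $\kappa=\ln n/(R\sqrt D)$ and $a_j=\kappa\langle g,z_j\rangle$. Define

$$W_i=\frac1w\int_0^w\mathbb E_g\,p(P_u,a)\,du.$$

This rule is deterministic, selective and fully pooling.

For $u\in I=[\varepsilon,w-\varepsilon]$, the allowed support and the cap of $\tilde P_u$ lie between those of $P_{u-\varepsilon}$ and $P_{u+\varepsilon}$. Define

$$M=\max_{j:\rho_{ij}\le R}|\langle g,z_j\rangle|,\qquad M'=\max_j|\langle g,z_j-\tilde z_j\rangle|.$$

The largest of $n$ squared standard Gaussians has expectation $O(\log n)$, and $\mathbb E\|g\|^2=d$. Hence

$$\|M\|_{L^2}=O(R\sqrt D),\qquad\|M'\|_{L^2}=O(\varepsilon\sqrt D).\tag{10}$$

**Graph error.** On the allowed support, the optimality conditions give

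$$p(P,a)_j=\min\{\mathrm{cap},\lambda e^{a_j}\},$$

where $\lambda$ is the least value that makes the entries sum to one. Enlarging the support and the cap replaces $\lambda$ with some $\lambda'\le\lambda$. The new maximizer then dominates $\lambda'/\lambda$ times the old one.

Let $\lambda_u$ be the multiplier for $(P_u,a)$. By (1), for $u\in I$,

$$\|p(P_u,a)-p(\tilde P_u,a)\|_1\le2\ln(\lambda_{u-\varepsilon}/\lambda_{u+\varepsilon}).$$

Normalization gives $\lambda_u\ge e^{-\kappa M}/n$. Also $\lambda_u\le e^{\kappa M}$, since at that value every allowed entry is capped.

Entropy is $1$-strongly concave in $\ell_1$ by Pinsker's inequality. So the maximizers $p,p'$ over $\tilde P_u$ for the scores $a,\tilde a$ satisfy $\|p-p'\|_1^2\le\langle p-p',a-\tilde a\rangle$. It follows that $\|p-p'\|_1\le\kappa M'$.

Use the trivial bound $2$ outside $I$, and apply (2) to $-\ln\lambda_u$. With (10), this yields

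$$\|W_i-\tilde W_i\|_1\le\frac{4\varepsilon}w\big(1+\ln n+2\kappa\,\mathbb EM\big)+\kappa\,\mathbb EM'=O\Big(\frac{\varepsilon\log n}\Delta\Big).$$

This argument also applies with $\kappa=0$. The rule is then an average of uniform distributions on balls, which is symmetric. This proves the upper bound in Theorem 2.

**Model error.** Define

$$F(g)=\int_I\big(\Phi(P_u,a)-\Phi(\tilde P_u,\tilde a)\big)\,du.$$

The integrand has absolute value at most $\Phi(P_{u+\varepsilon},a)-\Phi(P_{u-\varepsilon},a)+\kappa M'$. All values $\Phi(P_u,a)$ lie in $[-\kappa M,\ \kappa M+\ln n]$. By (2),

$$|F|\le2\varepsilon(2\kappa M+\ln n)+w\kappa M'.$$

Because the maximizer is unique, $\nabla_g\Phi(P_u,a)=\kappa\sum_jp(P_u,a)_jz_j$. The same holds for the stored models. So the contribution of $I$ to $Y_i-\tilde Y_i$ is $\mathbb E\nabla F/(\kappa w)$.

The function $F$ is Lipschitz. Gaussian integration by parts, followed by Cauchy–Schwarz in each unit direction, gives

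$$\|\mathbb E\nabla F\|=\|\mathbb E[gF]\|\le\|F\|_{L^2}.$$

The values of $u$ outside $I$ contribute at most $4\varepsilon R/w$. Therefore

$$\|Y_i-\tilde Y_i\|\le\frac{4\varepsilon}w\big(R+\|M\|_{L^2}\big)+\frac{2\varepsilon\ln n}{\kappa w}+\|M'\|_{L^2}=O\Big(\frac{r\varepsilon\sqrt D}\Delta\Big).\qquad\square$$
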